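# The Exact Price of Light Tails: How Far Maximize to Explore Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximize to Explore (`MEX`; Liu et al., 2023) selects the hypothesis that maximizes optimal value minus a weighted estimation loss. One setting of the weight controls its regret at all confidence levels, so the regret has an exponential tail. We determine how small the regret of *any* algorithm with such a tail can be, on every instance and including the leading constant.

Suppose the tail has scale $s$ on all models of a class, where $1\ll s\ll K$ and $K$ is the number of episodes. Then the expected regret on a model $f$ is at least $(C(f)-o(1))K/s$. Here $C(f)$ is the cost of the cheapest exploration under which $f$ maximizes the population `MEX` objective. For every finite class and $1\ll s\ll\sqrt K$, one deterministic algorithm attains this bound at all models simultaneously. For fixed $s$, we show that the minimax rate in finite MDPs is exactly an offset decision-estimation coefficient.

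Finally, we compute $C(f)$ for deterministic MDPs with linear Gaussian rewards. There, `MEX` with an averaged loss, the form used in the original experiments, is optimal up to a factor arbitrarily close to one. The fixed-weight form of the original theory can lose an arbitrarily large factor.

## 1 Introduction

An online reinforcement learning (RL) agent that stops exploring too early may follow a bad policy for the rest of its run. More exploration makes this failure rarer, but it costs regret in every run.

The `MEX` framework of Liu et al. (2023) settles this trade-off with one parameter. It executes the optimal policy of a hypothesis maximizing $V_f-\eta L(f)$, where $V_f$ is the optimal value and $L$ is the cumulative loss. Consider a finite model class $\mathcal H$ with horizon $H$ and generalized eluder coefficient $d_{\rm GEC}\ge1$. Their proof (Appendices A.1 and B.4 there) shows that for any $\eta>0$, with probability at least $1-\delta$,

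$$
\mathrm{Regret}(K)\lesssim \frac{d_{\rm GEC}}{\eta}+\eta K\big(H\log(H/\delta)+\log|\mathcal H|\big)+\sqrt{d_{\rm GEC}HK}.\tag{1.1}
$$

Since $\eta$ need not depend on $\delta$, this is an exponential tail bound with scale $s\asymp\eta HK$.

The term $d_{\rm GEC}/\eta$ looks like the natural place to improve (1.1). It comes from a worst-case complexity measure and ignores suboptimality gaps, which often permit logarithmic regret. We therefore ask:

> *Among all algorithms whose regret has an exponential tail of a given scale, how small can the regret be on a given instance, and does `MEX` reach this limit?*

### 1.1 Main Contributions

1. **A lower bound on every instance.** For any hypothesis class, expected regret times tail scale is at least $(C(f)-o(1))K$, where $C(f)$ is the value of a linear program (Theorem 4.1 and Corollary 4.3). Wherever $C(f)>0$, no algorithm can keep the tail in (1.1) and avoid a term of order $1/\eta$.

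2. **A matching algorithm.** For every finite class, the constant $C(f)$ is attained at all models at once (Theorem 4.2). At a fixed tail scale, the same algorithm yields the exact minimax rate and the whole region of achievable rates (Theorem 4.4).

3. **The position of `MEX`.** With deterministic transitions and linear Gaussian rewards, averaged-loss `MEX` attains $C(f)$ up to any factor $\kappa>1$ (Theorem 5.2). Fixed-weight `MEX` can lose an arbitrarily large factor, even with one unknown parameter (Proposition 5.3). In general classes both forms can be suboptimal (Example 5.4).

### 1.2 Related Works

**Regret tails.** The closest work is by Simchi-Levi, Zheng and Zhu (2022, 2023). For bandits, they show that light tails are incompatible with logarithmic regret, and they determine the trade-off in powers of the number of rounds. Their bonus is inversely proportional to the number of pulls, like the index in Appendix B.

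Fan and Glynn (2021) and Panda and Agrawal (2026) study the polynomial tails of algorithms with logarithmic regret. Gupta, Sethi and Agrawal (2026) bound the tails of an empirical-likelihood algorithm and match the exponent on a Gaussian bandit instance. To our knowledge, the optimal instance-dependent constant under exponential tails was not known, even for multi-armed bandits.

**Instance optimality.** Our lower bound uses change of measure, following Lai and Robbins (1985) and Graves and Lai (1997). Their programs demand equal evidence against every confusing alternative. Ours demands evidence proportional to the alternative's value advantage. In their regime, optimism can be far from optimal in linear bandits (Lattimore and Szepesvári, 2017). Theorem 5.2 shows that value-biased estimation has no such defect under exponential tails.

**Reward-biased estimation.** Biasing the likelihood by the optimal value goes back to Kumar and Becker (1982). Regret bounds are known for bandits (Liu et al., 2020), tabular MDPs (Mete et al., 2021) and linear bandits (Hung et al., 2021). The last paper derives the linear index that we use. A bias that accumulates linearly in time also appears in Zhang (2022).

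**Decision-estimation coefficients.** Foster et al. (2021) introduced the offset decision-estimation coefficient (DEC). Lower bounds on expected regret use localized or constrained versions (Foster, Golowich and Han, 2023). Foster et al. (2022) lower-bound regret tails by the offset version, up to logarithmic factors. Theorem 4.4 gives an exact identity. Our algorithm applies the approachability idea of Blackwell (1956) to a potential modeled on Gallager (1965).

### 1.3 Notations and Outlines

Episodes are numbered $0,\dots,K-1$, so $k$ episodes precede episode $k$. We write $\mathrm{KL}$ for relative entropy and set $0\cdot\infty=0$. Limits are taken as $K\to\infty$ with the class fixed. Section 2 gives the setting, Section 3 the algorithms, Section 4 the general results, and Section 5 the examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Model-Based Hypotheses

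Let $\Pi$ be a finite set of policies, such as the deterministic policies of a finite episodic MDP. A hypothesis $f\in\mathcal H$ assigns to each $\pi\in\Pi$ the law $P_f^\pi$ of the episode record $o$, consisting of states, actions and rewards. These laws have densities $p_f(o\mid\pi)$ with respect to a common $\sigma$-finite measure.

The expected return $V_f^\pi$ is finite and determined by $P_f^\pi$. Hypotheses that agree under every policy are identified. We set

$$
V_f=\max_\pi V_f^\pi,\qquad \Delta_f(\pi)=V_f-V_f^\pi,\qquad \Pi_f^*=\{\pi:\Delta_f(\pi)=0\}.
$$

An algorithm executes $\pi^k$, a possibly random function of the past, and observes $o^k$. It may depend on $K$. Its regret under $f$ is $\mathrm{Regret}_f=\sum_{k<K}\Delta_f(\pi^k)$.

### 2.2 Entropic Regret and the Light-Tail Coefficient

For $\lambda>0$, the *entropic regret* is

$$
\rho_f=\lambda^{-1}\log\mathbb E_f\exp(\lambda\,\mathrm{Regret}_f).
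$$

The inequalities of Jensen and Markov give, for all $\delta\in(0,1)$,

$$
\mathbb E_f\,\mathrm{Regret}_f\le\rho_f,\qquad \mathbb P_f\big(\mathrm{Regret}_f>\rho_f+\lambda^{-1}\log(1/\delta)\big)\le\delta.\tag{2.1}
$$

**Definition 2.1 (Light-tail coefficient).** Let $\mathrm{Alt}(f)=\{g\in\mathcal H:P_g^\pi=P_f^\pi\text{ for all }\pi\in\Pi_f^*\}$. Define $C(f)$ as the infimum of $\sum_{\pi\notin\Pi_f^*}n_\pi\Delta_f(\pi)$ over positive numbers $n_\pi$ satisfying

$$
V_g-\sum_{\pi\notin\Pi_f^*}n_\pi\,\mathrm{KL}(P_f^\pi\|P_g^\pi)\le V_f\qquad\text{for all }g\in\mathrm{Alt}(f).\tag{2.2}
$$

The left side of (2.2) is the population `MEX` objective with $\eta=1$, after $n_\pi$ episodes of each suboptimal policy. The constraint says that the true model maximizes this objective. We have $C(f)>0$ whenever some $g\in\mathrm{Alt}(f)$ has $V_g>V_f$ and finite divergences in (2.2).

## 3 Algorithm Framework

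**Two forms of `MEX`.** Let $L_k(f)=-\sum_{t<k}\log p_f(o^t\mid\pi^t)$. In episode $k$, `MEX` executes an optimal policy of

$$
f^k\in\arg\max_{f\in\mathcal H}\{V_f-L_k(f)/\alpha_k\}.
$$

*Fixed-weight* `MEX` takes $\alpha_k=1/\eta$, as in the theory of Liu et al. (2023). *Averaged* `MEX` takes $\alpha_k=\omega k$, so it maximizes the average log-likelihood plus $\omega V_f$. This is the episodic form of the model-based objective in their experiments.

**A rule for arbitrary finite classes.** For $q\in(0,1/2]$ and $u\in[0,\infty)^{\mathcal H}$, write $\|u\|_q=(\sum_fu_f^q)^{1/q}$.

> **Algorithm 1.** Input: $\lambda$, $q$, and target rates $r\in\mathbb R^{\mathcal H}$. Set $u_f^0=1$ for all $f$. For $k=0,1,\dots$:
>
> 1. Execute a policy $\pi^k$ minimizing
> $$\int\Big\|\big(u_f^k\,p_f(o\mid\pi)\,e^{\lambda(\Delta_f(\pi)-r_f)}\big)_{f\in\mathcal H}\Big\|_q\,do.$$
> 2. Observe $o^k$ and set $u_f^{k+1}=u_f^k\,p_f(o^k\mid\pi^k)\,e^{\lambda(\Delta_f(\pi^k)-r_f)}$.

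A hypothesis has large weight if it explains the data and the agent has incurred large regret under it. Concavity of $\|\cdot\|_q$ favors policies that distinguish such hypotheses. Algorithm 1 does not need to know $K$.

## 4 Regret Analysis under Exponential Tails

**Theorem 4.1 (Lower bound).** *Let $\mathcal H$ be any class and let $\lambda=\lambda_K\to0$. If an algorithm has $\rho_g=o(K)$ for each $g\in\mathcal H$, then for every $f\in\mathcal H$,*

$$
\liminf_{K\to\infty}\frac{\mathbb E_f\,\mathrm{Regret}_f}{\lambda K}\ge C(f).
$$

*Proof.* See Appendix A.1.

**Theorem 4.2 (Matching upper bound).** *Let $\mathcal H$ be finite and $\varepsilon>0$. There are $q\in(0,1/2]$ and $\lambda_0>0$ such that Algorithm 1 with $r_f=(C(f)+\varepsilon)\lambda$ satisfies*

$$
\rho_f\le(C(f)+\varepsilon)\lambda K+\frac{\log|\mathcal H|}{q\lambda}
$$

*for all $\lambda\le\lambda_0$, all $K$, and all $f\in\mathcal H$.*

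*Proof.* See Appendix A.3.

The two theorems can be restated in the form of (1.1). Say that an algorithm has *tail scale* $s=s_K$ if each $g\in\mathcal H$ has a number $a_g=o(K)$ such that

$$
\mathbb P_g\big(\mathrm{Regret}_g>a_g+s\log(1/\delta)\big)\le\delta\qquad\text{for all }\delta\in(0,1).
$$

**Corollary 4.3 (Regret times tail scale).** *Let $s\to\infty$ and $s=o(K)$. Every algorithm with tail scale $s$ satisfies*

$$
\liminf_{K\to\infty}\ \frac{s\cdot\mathbb E_f\,\mathrm{Regret}_f}{K}\ge C(f)\qquad\text{for every }f\in\mathcal H.
$$

*If $\mathcal H$ is finite and $s=o(\sqrt K)$, some algorithm with tail scale $s$ makes this ratio converge to $C(f)$ for all $f$.*

*Proof.* See Appendix A.3.

The usual tuning of (1.1) has $s\asymp\sqrt K$. Every algorithm with this tail has regret $\Omega(\sqrt K)$ on each fixed instance with $C(f)>0$, however large its gaps are.

When $\lambda$ is fixed, the models compete with one another. To describe this, let $Q=(Q^\pi)_{\pi\in\Pi}$ range over arbitrary families of laws of $o$, and let $p$ range over distributions on $\Pi$. Define

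$$
\mathrm{dec}_\lambda(r)=\sup_Q\inf_p\max_{f\in\mathcal H}\Big\{\sum_\pi p(\pi)\big[\Delta_f(\pi)-\lambda^{-1}\mathrm{KL}(Q^\pi\|P_f^\pi)\big]-r_f\Big\}.
$$

**Theorem 4.4 (Fixed tail scale).** *Suppose that $\mathcal H$ and the set of episode records are finite. For every $\lambda>0$ and $r\in\mathbb R^{\mathcal H}$,*

$$
\lim_{K\to\infty}\ \inf_{\rm algorithms}\ \max_{f\in\mathcal H}\big(\rho_f/K-r_f\big)=\mathrm{dec}_\lambda(r).
$$

*The infimum is at least $\mathrm{dec}_\lambda(r)$ for every $K$.*

*Proof.* See Appendix A.4.

Thus the rates $r$ are asymptotically achievable exactly when $\mathrm{dec}_\lambda(r)\le0$. At $r=0$, the minimax entropic regret per episode converges to an offset DEC with reversed relative entropy. No localization is needed and no constant is lost.

## 5 Examples: When MEX Is Optimal

### 5.1 Deterministic MDPs with Linear Rewards

**Definition 5.1 (Linear Gaussian class).** Transitions are known and deterministic, and $\Pi$ is the finite set of paths. At step $h$, path $\pi$ earns

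$$
c_h(\pi)+\langle\phi_h(\pi),\theta_h\rangle+\text{independent }\mathcal N(0,1)\text{ noise}.
$$

The offsets $c_h$ and features $\phi_h$ are known, and $\{\phi_h(\pi)\}_{\pi}$ spans $\mathbb R^{d_h}$. The class consists of all $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^d$, where $d=\sum_hd_h\ge1$.

If $\theta$ has a unique optimal path $\pi^*$, let $H_\theta=\#\{h:\phi_h(\pi^*)\ne0\}$. To make its objective bounded, `MEX` first executes a fixed list of $k_0$ paths whose features span every $\mathbb R^{d_h}$.

**Theorem 5.2 (Averaged `MEX` is instance optimal).** *Consider a linear Gaussian class.*

1. *If $\theta$ has a unique optimal path, then $C(\theta)=(d-H_\theta)/2$.*
2. *Fix $\kappa>1$, and suppose $\lambda\log K\to0$ and $\lambda^2K/\log K\to\infty$. Averaged `MEX` with $\omega=\kappa\lambda$ has $\rho_\theta=o(K)$ for every $\theta$. If $\theta$ has a unique optimal path, then*
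$$\limsup_{K\to\infty}\frac{\rho_\theta}{\lambda K}\le\kappa\,C(\theta).$$

*Proof.* See Appendices B.1 and B.2.

The constant does not depend on the gaps. It equals $(A-1)/2$ for an $A$-armed bandit. For a tabular deterministic MDP, it is half the number of reachable state–action–step triples off the optimal path. The theorem also interprets the weight used in practice: $1/\omega$ is, to first order, the tail scale of the regret.

### 5.2 Two Ways in Which MEX Can Be Improved

A fixed weight concentrates exploration at the start of the run, when expensive policies still look attractive. This can be wasteful under every tuning.

**Proposition 5.3 (A fixed weight is suboptimal).** *For every integer $M\ge1$, there is a linear Gaussian class with $d=H=1$ and $C(0)=1/2$ that has the following property. Let $\lambda$ be as in Theorem 5.2. If fixed-weight `MEX`, with any weights $\eta_K>0$, has $\rho_\theta=o(K)$ for every $\theta$, then*

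$$
\liminf_{K\to\infty}\frac{\mathbb E_0\,\mathrm{Regret}_0}{\lambda K}\ge\frac M{32}.
$$

*Proof.* See Appendix B.3.

The second obstacle is the familiar one of an informative policy that is never optimal.

**Example 5.4.** Let $\mathcal H=\{f,g\}$ and $\varepsilon\in(0,1/2)$. Under $f$, policies $0,1,2$ produce deterministic episodes with returns $1/2$, $0$ and $1/2-\varepsilon$. Model $g$ differs in two ways:

- With probability $3/4$, policy 1 returns 1.
- With probability $3/4$, policy 2 visits a new state, with no change in return.

Both divergences equal $\log4$, and $V_g-V_f=1/4$. Hence $C(f)=\varepsilon/(4\log4)$.

Under any schedule of weights, `MEX` executes only policies 0 and 1. Theorem 4.1 with $\Pi=\{0,1\}$ then gives the constant $1/(8\log4)$. Algorithm 1 therefore improves on it by a factor approaching $1/(2\varepsilon)$.

## 6 Conclusions

The $1/\eta$ term in the guarantee of `MEX` is the price of its exponential tail, and the `MEX` objective defines the program that determines this price. Averaged `MEX` pays essentially the minimum in linear Gaussian classes, and Algorithm 1 does so in every finite class.

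The results are model-based and concern guarantees that hold at all confidence levels together. The lower-order terms depend on the class, and we do not claim that Algorithm 1 is computationally efficient. Attaining $C(f)$ in general infinite classes remains open.

## Appendix A. Proofs of the Main Results

Let $N_\pi$ count the episodes in which $\pi$ is executed. For densities $Q,P$ and $q\in(0,1/2]$, define

$$
D_q(Q,P)=\frac1q\Big(1-\int Q^{1-q}P^q\Big).
$$

For a finite class, let $\bar\Delta=\max_{f,\pi}\Delta_f(\pi)$.

### A.1 Proof of Theorem 4.1

We may assume that the limit inferior is finite. Pass to a subsequence attaining it along which $n_\pi=\lim\mathbb E_fN_\pi/(\lambda K)$ exists for every $\pi\notin\Pi_f^*$. These limits are finite. It suffices to show that $(n_\pi+\varepsilon)_\pi$ satisfies (2.2) for every $\varepsilon>0$.

Fix $g\in\mathrm{Alt}(f)$. If a divergence in (2.2) is infinite, the constraint holds. Otherwise apply Lemma C.1 to $g$, with $Q^\pi=P_f^\pi$. Policies in $\Pi_f^*$ have zero divergence and satisfy $\Delta_g(\pi)=V_g-V_f$. Under $f$, they are executed $K-O(\lambda K)$ times in expectation. Therefore

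$$
\frac{\rho_g}K\ge(1-O(\lambda))(V_g-V_f)-\sum_{\pi\notin\Pi_f^*}\frac{\mathbb E_fN_\pi}{\lambda K}\,\mathrm{KL}(P_f^\pi\|P_g^\pi).
$$

Taking the limit gives (2.2). ∎

### A.2 The Guarantee of Algorithm 1

**Lemma A.1.** *Suppose that for every family $Q$ of densities there is a distribution $p$ on $\Pi$ with*

$$
\sum_\pi p(\pi)\Big[e^{q\lambda\bar\Delta}\Delta_f(\pi)-\lambda^{-1}D_q(Q^\pi,P_f^\pi)\Big]\le r_f\qquad\text{for all }f.\tag{A.1}
$$

*Then Algorithm 1 has $\rho_f\le Kr_f+\log|\mathcal H|/(q\lambda)$ for all $f$ and $K$.*

*Proof.* Fix a weight vector $u\ne0$. Let $F_\pi(o)$ be the integrand in Step 1, and let $G_\pi=\int F_\pi$. This number is positive, and it is finite because $\|\cdot\|_q\le|\mathcal H|^{1/q}\|\cdot\|_1$. For $Q^\pi=F_\pi/G_\pi$,

$$
G_\pi^q=\int(Q^\pi)^{1-q}F_\pi^q=\sum_fu_f^q\,e^{q\lambda(\Delta_f(\pi)-r_f)}\big(1-qD_q(Q^\pi,P_f^\pi)\big).
$$

For $0\le\Delta\le\bar\Delta$ and $D\ge0$, we have

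$$
e^{q\lambda\Delta}(1-qD)\le1+q\lambda e^{q\lambda\bar\Delta}\Delta-qD.
$$

Averaging over the distribution $p$ supplied by (A.1) gives

$$
\min_\pi G_\pi^q\le\sum_fu_f^q\,e^{-q\lambda r_f}(1+q\lambda r_f)\le\|u\|_q^q.
$$

Thus $\int\|u^{k+1}\|_q\,do^k\le\|u^k\|_q$, which also holds when $u^k=0$. The algorithm is deterministic, so integrating over all histories yields

$$
\mathbb E_f\,e^{\lambda(\mathrm{Regret}_f-Kr_f)}=\int u_f^K\le\int\|u^K\|_q\le|\mathcal H|^{1/q}.\qquad∎
$$

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

**Choice of constants.** Each $g\in\mathrm{Alt}(f)\setminus\{f\}$ differs from $f$ under some suboptimal policy, so $C(f)<\infty$. Slightly scaling up a near-minimizer in Definition 2.1 gives an allocation $n^f$ of cost at most $C(f)+\varepsilon/2$ that satisfies (2.2) strictly for $g\ne f$.

By Lemma C.2(a), there are $q\in(0,1/2]$ and $\gamma>0$ with

$$
\sum_{\pi\notin\Pi_f^*}n_\pi^fD_q(P_f^\pi,P_g^\pi)\ge V_g-V_f+2\gamma\qquad\text{for all }f\text{ and }g\in\mathrm{Alt}(f)\setminus\{f\}.\tag{A.2}
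$$

Choose $\delta>0$ such that $2\delta$ is at most every nonzero distance $\|P_f^\pi-P_g^\pi\|_1$, and such that $\delta^{1-q}\sum_\pi n_\pi^f\le q\gamma$ for all $f$. We verify (A.1) for small $\lambda$. None of the smallness conditions below depends on $Q$.

**Case 1: every $f$ has a policy with $\|Q^\pi-P_f^\pi\|_1>\delta$.** Take $p$ uniform. By Lemma C.2(b), the left side of (A.1) is at most $e^{q\lambda\bar\Delta}\bar\Delta-\delta^2/(4|\Pi|\lambda)$. This is negative for small $\lambda$.

**Case 2: some $f$ has $\|Q^\pi-P_f^\pi\|_1\le\delta$ for all $\pi$.** Set $p(\pi)=\lambda n_\pi^f$ outside $\Pi_f^*$. Spread the remaining mass, which is at least $1/2$ for small $\lambda$, uniformly over $\Pi_f^*$. We check (A.1) at each $g\in\mathcal H$.

- If $g=f$, the left side is at most $e^{q\lambda\bar\Delta}\lambda(C(f)+\varepsilon/2)$. This is at most $r_f$ for small $\lambda$.
- If $g\notin\mathrm{Alt}(f)$, some $\pi\in\Pi_f^*$ has $\|Q^\pi-P_g^\pi\|_1\ge\delta$ and $p(\pi)\ge1/(2|\Pi|)$. The left side is negative as in Case 1.
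- If $g\in\mathrm{Alt}(f)\setminus\{f\}$, the regret term is $V_g-V_f+O(\lambda)$. By (A.2) and Lemma C.2(c), the subtracted term is at least $V_g-V_f+\gamma$. The left side is again negative.

Lemma A.1 now proves Theorem 4.2. ∎

For Corollary 4.3, tail scale $s$ means that $(\mathrm{Regret}_g-a_g)/s$ is stochastically dominated by a standard exponential variable. Fix $\beta\in(0,1)$ and take $\lambda=\beta/s$. Then

$$
\rho_g\le a_g+\frac s\beta\log\frac1{1-\beta}=o(K).
$$

Apply Theorem 4.1 and let $\beta\uparrow1$.

For the converse, use Theorem 4.2 and (2.1) with $\lambda=1/s$. Since $\lambda\to0$ and $\lambda^2K\to\infty$, we can let $\varepsilon$ tend to zero slowly enough that $\rho_f\le(C(f)+o(1))K/s$. ∎

### A.4 Proof of Theorem 4.4

For the lower bound, fix $Q$ and apply Lemma C.1 to every $f$, with $p(\pi)=\mathbb E_QN_\pi/K$.

For the upper bound, let $\varphi_q(Q)$ be the minimum over $p$ of the maximum over $f$ of the left side of (A.1) minus $r_f$. This is a continuous function on the compact set of families $Q$. By Lemma C.2(a), it decreases pointwise as $q\downarrow0$. Its limit is the expression inside the supremum defining $\mathrm{dec}_\lambda(r)$, since decreasing limits commute with infima and finite maxima.

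Fix $\varepsilon>0$. The compact sets $\{\varphi_q\ge\mathrm{dec}_\lambda(r)+\varepsilon\}$ are nested and have empty intersection, so one of them is empty. For that $q$, Lemma A.1 applies with rates $r_f+\mathrm{dec}_\lambda(r)+\varepsilon$. Let $K\to\infty$ and then $\varepsilon\downarrow0$. ∎

## Appendix B. Proofs for the Linear Gaussian Class

### B.1 The Lower Bound on $C(\theta)$

Let $\bar\phi_h(\pi)$ be the projection of $\phi_h(\pi)$ onto $U_h=\phi_h(\pi^*)^\perp$. For a feasible allocation $n$, the operator $A_h=\sum_{\pi\ne\pi^*}n_\pi\bar\phi_h(\pi)\bar\phi_h(\pi)^\top$ is invertible on $U_h$.

If $v_h\in U_h$ for all $h$, then $\theta+v\in\mathrm{Alt}(\theta)$. For every $\pi$, constraint (2.2) therefore gives

$$
\sum_h\Big(\langle\bar\phi_h(\pi),v_h\rangle-\tfrac12v_h^\top A_hv_h\Big)\le\Delta_\theta(\pi).
$$

Maximizing over $v$ yields $\frac12\sum_h\bar\phi_h(\pi)^\top A_h^{-1}\bar\phi_h(\pi)\le\Delta_\theta(\pi)$. Multiply by $n_\pi$ and sum over $\pi$, as in Kiefer and Wolfowitz (1960):

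$$
\sum_{\pi\ne\pi^*}n_\pi\Delta_\theta(\pi)\ge\frac12\sum_h\dim U_h=\frac{d-H_\theta}2.
$$

Appendix B.2 proves part 2 of Theorem 5.2 with $(d-H_\theta)/2$ in place of $C(\theta)$. Applying Theorem 4.1 and letting $\kappa\downarrow1$ then gives the reverse inequality in part 1.

### B.2 The Entropic Regret of Averaged MEX

Fix the true $\theta$. Write $\Delta=\Delta_\theta$ and $\Delta_{\max}=\max_\pi\Delta(\pi)$, which we may assume is positive. Let $R_t=\sum_{k<t}\Delta(\pi^k)$. Constants $c$, and those in $O(\delta)$ and $O(\sqrt\delta)$, depend only on the instance and the initial list.

**The index.** Let $x_\pi\in\mathbb R^d$ stack the features of $\pi$. Let $\Gamma_\pi$ be block diagonal with blocks $\phi_h(\pi)\phi_h(\pi)^\top$. For $k\ge k_0$, put

$$
\Sigma_k=\sum_{t<k}\Gamma_{\pi^t},\qquad b_k(\pi)=x_\pi^\top\Sigma_k^{-1}x_\pi=\mathrm{tr}(\Sigma_k^{-1}\Gamma_\pi),\qquad B_k(\pi)=\tfrac12\alpha_kb_k(\pi).
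$$

Let $\hat\theta_k$ be the least-squares estimate. Completing the square shows that $\pi^k$ maximizes $V_{\hat\theta_k}^\pi+B_k(\pi)$. The selected hypothesis $\theta^k$ satisfies $V_{\theta^k}=V_{\hat\theta_k}^{\pi^k}+\alpha_kb_k(\pi^k)$. Also,

$$
\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=\sum_h\log(1+b_{k,h}),\tag{B.1}
$$

where $b_{k,h}$ is the contribution of block $h$ to $b_k(\pi^k)$. These contributions are bounded, so (B.1) gives $\sum_{k_0\le k<K}b_k(\pi^k)\le c\log K$.

**The noise.** Let $\Lambda_{t,t'}(\theta')$ be the log-likelihood ratio of $\theta'$ against $\theta$ over episodes $t,\dots,t'-1$. Let $Z_{t,t'}=\sup_{\theta'}\Lambda_{t,t'}(\theta')$. For an integer $m$ chosen below, define

$$
W=\max_{0=t_0\le\dots\le t_m\le K}\ \sum_{j=1}^mZ_{t_{j-1},t_j},\qquad\sigma=\Delta_{\max}/m.
$$

Since $\frac12\|\hat\theta_k-\theta\|_{\Sigma_k}^2=Z_{0,k}\le W$,

$$
|V_{\hat\theta_k}^\pi-V_\theta^\pi|\le\sqrt{2Wb_k(\pi)}.\tag{B.2}
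$$

We bound the regret on every sample path in terms of $W$.

**Step 1: a bound valid at all times.** We claim that for $t\le K$,

$$
R_t\le W/\omega+2\sigma t+c\,(1+W/\sigma+\omega t)\log K.\tag{B.3}
$$

For $k\ge k_0$, let $y_k=V_\theta-V_{\theta^k}$. Then

$$
\Delta(\pi^k)\le\min(\Delta_{\max},y_k^+)+\big(V_{\theta^k}-V_\theta^{\pi^k}\big)^+.\tag{B.4}
$$

By (B.2), the second term is at most $\sigma+(W/(2\sigma)+\omega t)\,b_k(\pi^k)$ for $k<t$.

For the first term and $1\le j\le m$, let $s_j$ be the last episode with $y_k\ge j\sigma$, or $0$ if there is none. Set $s_{m+1}=0$, so that $s_{m+1}\le\dots\le s_1$. Over $k<t$, the first terms of (B.4) sum to at most $\sigma t+\sigma\sum_js_j$.

Define

$$
J_k=\max_{\theta'}\{\omega k(V_{\theta'}-V_\theta)+\Lambda_{0,k}(\theta')\}.
$$

We have $J_0=0$. For $k\ge k_0$, the maximum is nonnegative and is attained at $\theta^k$. Splitting the objective of $\theta^{s_j}$ at time $s_{j+1}$ gives

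$$
J_{s_j}\le J_{s_{j+1}}-\omega j\sigma(s_j-s_{j+1})+Z_{s_{j+1},s_j}.
$$

This inequality is trivial when $s_j=s_{j+1}$. Summing over $j$ yields $\omega\sigma\sum_js_j\le W$, which proves (B.3).

Take $t=K$ in (B.3). Since $\omega\log K\to0$, we get $R_K\le(1+o(1))W/\omega+(2\sigma+o(1))K$. As $\lambda/\omega=1/\kappa<1$, Lemma C.3 gives $\limsup\rho_\theta/K\le2\sigma$. The integer $m$ is arbitrary, so $\rho_\theta=o(K)$.

**Step 2: the early episodes.** From now on, $\pi^*$ is the unique optimal path. Fix $0<\tau<\min(1,\kappa-1)$. We choose $\delta$ small in terms of $\tau$, then $m$ so that $\sigma\le\tau\delta/7$, and finally $K$ large. Put

$$
T=\frac{W+1}{\delta\omega}.
$$

For all $K$ above a deterministic threshold, $T\ge\max(k_0,1/\delta)$ and $\omega\le\delta$. For $t\le K$, (B.3) then gives

$$
R_t\le\frac{(1+\tau)(W+1)}\omega\quad\text{if }t\le3T,\qquad\qquad R_t\le4\delta t\quad\text{if }t\ge T.\tag{B.5}
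$$

We will prove

$$
R_K\le\frac{(1+\tau)(W+1)}\omega+\Big(\frac{d-H_\theta}2+2\tau d\Big)\omega K.\tag{B.6}
$$

By (B.5), we may assume $K>3T$.

**Step 3: bonuses track gaps after time $T$.** Call episode $k$ *good* if $\pi^k=\pi^*$. For $k\ge T$, (B.5) shows that only $O(\delta)k$ earlier episodes are not good. In particular, the first good episode $T_1\ge T$ satisfies $T_1\le2T$.

Let $n$ be the number of good episodes before $k$. Consider a block $\Sigma$ of $\Sigma_k$ whose feature $\phi=\phi_h(\pi^*)$ is nonzero. The Cauchy–Schwarz inequality and $\Sigma\succeq n\phi\phi^\top$ give

$$
\frac1{n+O(\delta)k}\le\frac{\|\phi\|^4}{\phi^\top\Sigma\phi}\le\phi^\top\Sigma^{-1}\phi\le\frac1n.
$$

Hence $B_k(\pi^*)=(1+O(\delta))H_\theta\omega/2$. Define modified gaps by $\tilde\Delta(\pi^*)=H_\theta\omega/2$ and $\tilde\Delta(\pi)=\Delta(\pi)$ for $\pi\ne\pi^*$.

For $k\ge T$ we have $W\le\delta\alpha_k$, so the error in (B.2) is at most $\sqrt\delta\,(B_k(\pi)+1)$. Comparing each index with that of $\pi^*$ gives

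$$
B_k(\pi^k)\ge(1-O(\sqrt\delta))\,\tilde\Delta(\pi^k),\tag{B.7}
$$

$$
B_k(\pi)\le(1+O(\sqrt\delta))\,\tilde\Delta(\pi)\quad\text{for all }\pi,\text{ if }k\text{ is good}.\tag{B.8}
$$

For $T_1\le k<K$, the last good episode $k'\le k$ satisfies $k'\ge(1-O(\delta))k$. Since $\alpha_{k'}\ge1/\delta$, (B.8) implies $b_k(\pi)\le b_{k'}(\pi)=O(\delta)$. Equations (B.1) and (B.7) now give

$$
\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\ge(1-O(\sqrt\delta))\,\frac{2\tilde\Delta(\pi^k)}{\alpha_k}.\tag{B.9}
$$

**Step 4: the leading constant.** Let $\tilde R_k=\sum_{t<k}\tilde\Delta(\pi^t)$. Among good episodes $k\in[T_1,K)$, let $\ell$ minimize $\tilde R_k-(1+\tau)d\alpha_k/2$. For $k\ge\ell$, put

$$
z_k=\frac{2(\tilde R_k-\tilde R_\ell)}{d\,\alpha_\ell}.
$$

Minimality gives $\alpha_k\le\alpha_\ell(1+z_k/(1+\tau))$ for good $k\ge\ell$. By passing to the last good episode, the same bound holds for all $k\in[\ell,K)$ up to a factor $1+O(\delta)$.

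Sum (B.9) and compare the resulting left Riemann sum with its integral:

$$
\log\frac{\det\Sigma_K}{\det\Sigma_\ell}\ge(1-O(\sqrt\delta))\,d\sum_{k=\ell}^{K-1}\frac{z_{k+1}-z_k}{1+z_k/(1+\tau)}\ge(1-O(\sqrt\delta))\,d(1+\tau)\log\Big(1+\frac{z_K}{1+\tau}\Big).
$$

In the other direction, the arithmetic–geometric mean inequality and (B.8) at episode $\ell$ give

$$
\log\frac{\det\Sigma_K}{\det\Sigma_\ell}\le d\log\Big(1+\frac1d\sum_{k=\ell}^{K-1}b_\ell(\pi^k)\Big)\le(1+O(\sqrt\delta))\,d\log(1+z_K).
$$

The ratio $(1+\tau)\log(1+z/(1+\tau))/\log(1+z)$ is continuous, exceeds 1 for $z>0$, and tends to $1+\tau$ as $z\to\infty$. Its infimum over $z\ge\tau$ therefore exceeds 1. For small enough $\delta$, the two bounds force $z_K\le\tau$.

Comparing $\ell$ with $T_1$ in the minimization now gives

$$
\tilde R_K\le\tilde R_{T_1}-d\alpha_{T_1}/2+(1+2\tau)d\alpha_K/2.
$$

By the definition of $\tilde\Delta$,

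$$
\tilde R_{T_1}\le R_{T_1}+H_\theta\alpha_{T_1}/2,\qquad \tilde R_K\ge R_K+(1-O(\delta))H_\theta\alpha_K/2.
$$

Together with $H_\theta\le d$ and (B.5), these inequalities prove (B.6) for small $\delta$.

**Step 5: the exponential moment.** Apply Lemma C.3 to (B.6) with $\beta=(1+\tau)/\kappa<1$:

$$
\rho_\theta\le\Big(\frac{d-H_\theta}2+2\tau d\Big)\kappa\lambda K+O\Big(\frac{\log K}\lambda\Big).
$$

The last term is $o(\lambda K)$. Letting $\tau\downarrow0$ completes the proof of Theorem 5.2. ∎

### B.3 Proof of Proposition 5.3

There are $M+1$ arms. Arm 0 has feature 0 and offset 0. Arm $j\ge1$ has feature $a_j=4^{-j}$ and offset $-\Delta_j$, where $\Delta_j=2^{-j}a_j^2$. Theorem 5.2 gives $C(0)=1/2$.

Let the true parameter be 0, write $\alpha=1/\eta$, and define $W$ as above with $m=1$. Lemma C.3 gives $\mathbb E_0W=O(\log K)$. Arm 0 has index 0. Arm $j$ has index

$$
I_j=-\Delta_j+\hat\theta_ka_j+B_j,\qquad B_j=\frac{\alpha a_j^2}{2\Sigma_k},\qquad|\hat\theta_k|a_j\le2\sqrt{WB_j/\alpha}.
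$$

**The weight on value must be large.** If arm $j\ge1$ is selected, then $I_j\ge0$. Using $2\sqrt u\le\Delta_j/2+2u/\Delta_j$, this implies $\Sigma_k\le2^j(\alpha+2W/\Delta_j)$. Hence $\mathbb E_0\Sigma_K\le2^M\alpha+O(\log K)$.

Under $\theta'=2\Delta_M/a_M$, arm 0 has gap at least $\Delta_M$. Under parameter 0, it is played $K-o(K)$ times in expectation. Lemma C.1 gives

$$
\lambda\rho_{\theta'}\ge(1-o(1))\lambda K\Delta_M-\tfrac12\theta'^2\,\mathbb E_0\Sigma_K\ge(1-o(1))\lambda K\Delta_M-2\Delta_M\alpha-O(\log K).
$$

Since $\rho_{\theta'}=o(K)$ and $\log K=o(\lambda K)$, we obtain $\alpha\ge(1/2-o(1))\lambda K$.

**A large weight is paid for $M$ times.** By Markov's inequality, $W\le\Delta_M\alpha/16$ with probability tending to one. On this event, $|\hat\theta_k|a_i\le(\Delta_i+B_i)/4$ for every $i\ge1$.

Suppose $\Sigma_k\le2^j\alpha/8$ for some $j\in\{1,\dots,M\}$. Then $B_j\ge4\Delta_j$, so $I_j\ge7B_j/16>0$. Every $i>j$ has $I_i\le5B_i/4\le5B_j/64$. The selected arm therefore lies in $\{1,\dots,j\}$, and its gap is at least $2^{-j}$ times the increase it causes in $\Sigma_k$.

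It follows that moving $\Sigma_k$ across the interval $(2^{j-1}\alpha/8,\,2^j\alpha/8]$ costs at least $\alpha/16-1$. If all $M$ intervals are crossed, the regret is at least $M(\alpha/16-1)$. Otherwise every episode after the initial list is suboptimal, and the regret is at least $\Delta_M(K-k_0)$. Both quantities are at least $(M/32-o(1))\lambda K$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Change of measure).** *Let $\mathbb E_Q$ denote expectation when executing $\pi$ produces a record with law $Q^\pi$. For every algorithm and every $f$,*

$$
\rho_f\ge\sum_\pi\mathbb E_Q[N_\pi]\big(\Delta_f(\pi)-\lambda^{-1}\mathrm{KL}(Q^\pi\|P_f^\pi)\big).
$$

*Proof.* The Donsker–Varadhan inequality states that $\log\mathbb E_fe^X\ge\mathbb E_QX-\mathrm{KL}(\mathbb P_Q\|\mathbb P_f)$ for bounded $X$. Take $X=\lambda\,\mathrm{Regret}_f$. By the chain rule, the divergence between the two laws of the interaction is $\sum_\pi\mathbb E_Q[N_\pi]\,\mathrm{KL}(Q^\pi\|P_f^\pi)$. ∎

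**Lemma C.2 (Properties of $D_q$).** *For $q\in(0,1/2]$:*

- *(a) $D_q(Q,P)$ increases to $\mathrm{KL}(Q\|P)$ as $q\downarrow0$;*
- *(b) $D_q(Q,P)\ge\|Q-P\|_1^2/4$;*
- *(c) $|D_q(Q,P)-D_q(Q',P)|\le\|Q-Q'\|_1^{1-q}/q$.*

*Proof.* (a) We have $D_q=\mathbb E_Q[(1-(P/Q)^q)/q]$. The integrand increases to $\log(Q/P)$ and is bounded below by the integrable function $1-P/Q$. Apply monotone convergence.

(b) For $a,b\ge0$, the weighted arithmetic–geometric mean inequality gives

$$
a^{1-q}b^q\le(1-2q)a+2q\sqrt{ab}=(1-q)a+qb-q(\sqrt a-\sqrt b)^2.
$$

Thus $D_q\ge\int(\sqrt Q-\sqrt P)^2$, which is at least $\|Q-P\|_1^2/4$ by Cauchy–Schwarz.

(c) Use $|a^{1-q}-b^{1-q}|\le|a-b|^{1-q}$ and Hölder's inequality. ∎

**Lemma C.3 (Noise).** *For every algorithm and $\beta\in(0,1)$, the variable $W$ of Appendix B satisfies*

$$
\mathbb E_\theta\,e^{\beta W}\le\big((K+1)/\sqrt{1-\beta}\big)^{mH|\Pi|}.
$$

*Proof.* Give each pair $(\pi,h)$ its own independent sequence of standard normal noises, consumed in order. Suppose an interval of episodes consumes $n\ge1$ of them, with sum $S$. Their contribution to any log-likelihood ratio has the form $vS-nv^2/2$, which is at most $S^2/(2n)$.

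The $m$ intervals in the definition of $W$ cut each sequence at $m$ positions in $\{0,\dots,K\}$. For fixed positions, the sum of the terms $S^2/(2n)$ is half a chi-squared variable with at most $m$ degrees of freedom. Its exponential moment at $\beta$ is at most $(1-\beta)^{-m/2}$. Sum over the at most $(K+1)^m$ choices of positions, and multiply over the $H|\Pi|$ independent sequences. ∎
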